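# Time-uniform lower bounds for zeroth-order online convex optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much regret a single problem instance can force at all horizons at once, in online convex optimisation with random Lipschitz losses and two-point feedback. On every convex body in $\mathbb R^d$, and for every Lipschitz norm $\ell_q$, the answer is
$$\sqrt n\,\exp\Big(-(1+o(1))\sqrt{\tfrac1d\log n\,\log\log n}\Big).$$
Every algorithm has an instance on which, with high probability, its regret stays above such a curve forever. One algorithm comes down to such a curve infinitely often on every instance. If the lower bound is only required at each horizon separately, or in expectation, the rate becomes $\sqrt n\exp(-\Theta(\sqrt{\log n/d}))$. We also give a deterministic loss on which FTRL with cone-measure gradient estimates has regret of order $\sqrt{n\log\log n}$ infinitely often. The iterated logarithm in the guarantee of Janz, El Mhamdi and Akhavan therefore cannot be removed.

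## 1 Introduction

In convex optimisation with two-point feedback, a learner sees two values of each random loss and tries to approach the minimum of the mean loss. The minimax regret over $n$ rounds grows like $\sqrt n$ (Duchi et al., 2015). Janz, El Mhamdi and Akhavan (2025) give a time-uniform form of the upper bound in all $\ell_p/\ell_q$ geometries. On each instance, with high probability, the regret of their follow-the-regularised-leader (FTRL) algorithm is $O(\sqrt{n\log\log n})$ for all $n$ simultaneously.

Their lower bound, of order $\sqrt n$, has different quantifiers. The instance is chosen after the horizon, and nothing is claimed about that instance later on. An anytime learner, however, faces one instance throughout. The counterpart of a time-uniform upper bound is a curve that one instance keeps the regret *above* for all $n$.

We find the highest such curve, up to a factor $1+o(1)$ in the exponent. It lies below $\sqrt n$ because hardness uses up space. To be hard at a given horizon, an instance must hide its minimiser in one of several regions, and all later hardness must fit inside the region it chose. Frequent hard horizons shrink the region quickly, while rare ones leave long easy stretches.

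We establish three results.

1. We prove a time-uniform, high-probability lower bound for all two-point algorithms, and give an algorithm showing that the constant in its exponent is exact in every dimension.
2. For lower bounds that hold at each horizon separately, we determine the exponent up to a universal constant. It is smaller by a factor of order $\sqrt{\log\log n}$.
3. We show by example that the algorithm of Janz et al. attains the order $\sqrt{n\log\log n}$, for every sampling geometry and every choice of widths.

We are not aware of an earlier determination of either rate, even for $d=1$ or with gradient feedback.

## 2 Problem setup and main results

Fix $d\ge1$, $q\in[1,\infty]$, $L>0$ and a convex body $\Theta\subset\mathbb R^d$, that is, a compact convex set with nonempty interior. Let $\mathcal M$ be the class of laws $\mu$ on functions $f\colon\mathbb R^d\to\mathbb R$ that are $L$-Lipschitz in $\|\cdot\|_q$ and have a finite convex mean $F=F_\mu$. Let $\mathcal M_{\rm cvx}\subset\mathcal M$ consist of the laws whose realisations are convex.

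The losses $f_1,f_2,\dots$ are independent with law $\mu$. In round $t$, a two-point algorithm uses its past observations and private randomness to choose a decision $x_t\in\Theta$ and two query points in $\mathbb R^d$. It then observes $f_t$ at both query points. Its regret is
$$R_n=\sum_{t=1}^n\Delta(x_t),\qquad \Delta(x)=F(x)-\min_\Theta F .$$
This is the model of Janz et al. (2025). Note that $R_n$ is nondecreasing in $n$. For $n\ge3$, write
$$\Psi_n=\sqrt{\frac{\log n\,\log\log n}{d}} .$$

**Remark 1 (Role of the geometry).** Our rates are asymptotic in $n$ for fixed $d$. The shape of $\Theta$ and the value of $q$ affect only constant factors, which we do not track. In particular, we do not improve the dimension factors in the fixed-horizon bounds of Janz et al.

### 2.1 Two-point sublevel-set estimates

For the upper bounds, rescale so that $\Theta$ has Euclidean diameter at most $1$ and the losses are $1$-Lipschitz in $\|\cdot\|_2$. This multiplies the regret by a constant, which the bounds absorb.

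Let $B$ be the closed Euclidean unit ball, and let $c(P)$ be the centroid of a convex body $P$. For a convex body $\Theta'$, put
$$K_{\Theta'}(\varepsilon)=\{x\in\Theta'\colon F(x)\le\min_{\Theta'}F+\varepsilon\},\qquad K(\varepsilon)=K_\Theta(\varepsilon).$$
Our algorithm estimates these sets, using the following lemma from Appendix A.

**Lemma 2 (Sublevel-set estimate).** *Let $\kappa=1/(10d)$. There is a constant $A$, depending only on $d$, with the following property. Given $m\ge2$ and a convex body $\Theta'$ of diameter at most $D$, the queries of $m$ rounds suffice to compute a convex body $P\subseteq\Theta'$ such that, for every $\mu\in\mathcal M$, with probability at least $1-1/m$,*
$$K_{\Theta'}\Big(\frac D{\sqrt m}\Big)\subseteq P\qquad\text{and}\qquad c(P)+(1-\kappa)(P-c(P))\subseteq K_{\Theta'}\Big(\frac{AD\log m}{\sqrt m}\Big).$$

### 2.2 Algorithm and upper bounds

The error in Lemma 2 is proportional to the diameter. The algorithm therefore guesses a small region that contains a good point, and keeps a fallback in case the guess is wrong.

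**Definition 3 (Algorithm).** Epoch $k\ge1$ consists of the rounds $4^k<t\le4^{k+1}$. Its queries are used in three blocks of $4^k$ rounds.

1. Apply Lemma 2 to $\Theta$ with $D=1$, obtaining $P_k$.
2. A *localisation rule* chooses a radius $\rho\le1$ and a centre $z$ with $\operatorname{dist}(z,\Theta)<\rho$. Apply Lemma 2 to $\Theta_k=\Theta\cap(z+\rho B)$ with $D=D_k=2\rho$, obtaining $P_k'$.
3. Average $f_t(c(P_k'))-f_t(c(P_k))$ over the last block. Set $y_k=c(P'_k)$ if the average is at most $2k2^{-k}$, and $y_k=c(P_k)$ otherwise.

The decision is $y_k$ throughout epoch $k+1$, and is arbitrary in the first $16$ rounds.

**Theorem 4 (Upper bounds).**

*(a) There is a localisation rule such that, for every $\mu\in\mathcal M$, almost surely,*
$$\liminf_{n\to\infty}\frac{\log(R_n/\sqrt n)}{\Psi_n}\le-1 .$$

*(b) There is a localisation rule such that, for every sufficiently large power of two $N$ and every $\mu\in\mathcal M$, at least half of the horizons $n=4^k$, $N\le k<2N$, satisfy*
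$$\mathbb ER_n\le\sqrt n\exp\big(-0.1\sqrt{\log n/d}\big).$$

*Under either rule, $R_n=O(\sqrt n\log n)$ almost surely.*

### 2.3 Lower bounds

**Theorem 5 (Lower bounds).**

*(a) For every $\delta\in(0,1)$ there is a deterministic positive sequence $\ell_n=\sqrt n\exp(-(1+o(1))\Psi_n)$ such that every two-point algorithm has an instance $\mu\in\mathcal M_{\rm cvx}$ with*
$$\mathbb P\{\forall n\ge1\colon R_n\ge\ell_n\}\ge1-\delta .$$

*(b) There is $c=c(\Theta,L)>0$ such that every two-point algorithm has an instance $\mu\in\mathcal M_{\rm cvx}$ with*
$$\mathbb P\Big\{R_n\ge c\sqrt n\exp\big(-2.1\sqrt{\log n/d}\big)\Big\}\ge\frac14\qquad\text{for every }n\ge1 .$$

Our last result concerns the algorithm of Janz et al., which is SOLO FTRL (Orabona and Pál, 2018) with cone-measure gradient estimates. It takes $p,r\in[1,\infty]$, widths $h_t>0$, and a regulariser $V\ge0$ that is $1$-strongly convex in $\|\cdot\|_p$, with $R^2=\sup_\Theta V$. It draws $\zeta_t$ from the cone measure on the unit $\ell_r$ sphere and sets
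$$g_t=\frac d{2h_t}\big(f_t(x_t+h_t\zeta_t)-f_t(x_t-h_t\zeta_t)\big)n_r(\zeta_t),$$
$$x_{t+1}\in\operatorname*{argmin}_{u\in\Theta}\Big\{\Big\langle\sum_{s\le t}g_s,u\Big\rangle+\frac{V(u)}R\Big(2.75\sum_{s\le t}\|g_s\|_{p^*}^2\Big)^{1/2}\Big\}.$$
Here $n_r$ is the outer normal, scaled to unit $\ell_{r^*}$ norm.

**Theorem 6 (FTRL attains the iterated logarithm).** *Let*
$$\Theta=\{u\in\mathbb R^3\colon u_1,u_3\in[0,1],\ u_2^2\le u_1u_3\},$$
*and let every loss be $f(u)=u_3+(u_2)_+$. For all $p,r\in[1,\infty]$, all widths, and every such regulariser that is Lipschitz on $\Theta$, the algorithm above satisfies*
$$\limsup_{n\to\infty}\frac{R_n}{\sqrt{n\log\log n}}\ge c(r)>0\qquad\text{almost surely.}$$

The regulariser $\frac32\|u\|_2^2$ qualifies for every $p$, and $\|u\|_p^2/(2p-2)$ qualifies for $1<p\le2$.

**Comparing upper and lower bounds.** These results limit the possible improvements to Janz et al. in three ways.

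1. Their lower bound can be made time-uniform at the rate $\sqrt n\,e^{-a\Psi_n}$ for every $a>1$. For $a<1$ this is impossible at any positive confidence level, even if nonconvex realisations are allowed.
2. A single-instance lower bound that holds at each horizon with constant probability, or in expectation, can reach $\sqrt n\exp(-a\sqrt{\log n/d})$ with $a=2.1$. By Theorem 4(b) and Markov's inequality, it cannot do so with $a<0.1$.
3. The dependence on $n$ in their upper bound is exact for their algorithm. Theorem 6 makes no claim about other algorithms.

**On the lower bounds.** Lower bounds for one fixed distribution have a long history in learning theory, where they are typically required to hold for infinitely many $n$ (Antos and Lugosi, 1998; Bousquet et al., 2021). The closest work is that of Hinder and Jiang (2026, Section 4). They obtain an asymptotic lower bound for stochastic convex optimisation by nesting hard problems for growing horizons inside a single one-dimensional instance.

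Our construction uses the same nesting idea, together with the biweight noise of Janz et al. With sufficiently sparse horizons, nesting forces any prescribed $o(\sqrt n)$ regret along a subsequence (see Lemma 13). Our contribution is to quantify the cost of covering every horizon, and to prove that no construction does better.

Siegel and Wojtowytsch (2023) found a related gap between upper and lower limits for deterministic gradient flow in finite dimension. Sharp time-uniform *upper* envelopes for the iterates of particular stochastic approximation schemes are given by Pham et al. (2025) and Li et al. (2026).

Theorems 5 and 6 are proved in Appendices B and C.

## 3 Proof of the upper bounds

In this section, $C$ denotes constants that depend only on $d$. Let $\mathcal G_k$ be the event that both applications of Lemma 2 in epoch $k$ succeed and the average in step 3 is within $k2^{-k}$ of its mean. The averaged terms lie in $[-1,1]$, so Hoeffding's inequality gives $\mathbb P(\mathcal G_k^c)\le C4^{-k}$. Almost surely, only finitely many $\mathcal G_k$ fail.

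**Proposition 7 (Regret bound).** *For every localisation rule,*
$$R_{4^k}\le16+12\sum_{1\le i<k}4^i\Delta(y_i).$$
*Moreover, on $\mathcal G_i$,*
$$\Delta(y_i)\le C\min\Big\{i2^{-i},\ \min_{\Theta_i}\Delta+iD_i2^{-i}\Big\}.$$

*Proof.* The first claim holds because $\Delta\le1$ on $\Theta$ and epoch $i+1$ has $12\cdot4^i$ rounds. On $\mathcal G_i$, Lemma 2 gives
$$\Delta(c(P_i))\le Ci2^{-i},\qquad \Delta(c(P_i'))\le\min_{\Theta_i}\Delta+CiD_i2^{-i}.$$
If $y_i=c(P_i')$, the test also ensures $\Delta(y_i)\le\Delta(c(P_i))+3i2^{-i}$. Otherwise it ensures $\Delta(c(P_i'))>i2^{-i}$, and so $\Delta(y_i)\le C\Delta(c(P'_i))$. ∎

This already gives $R_n=O(\sqrt n\log n)$ almost surely.

For part (a), the rule shrinks its region at the speed appropriate to a strongly convex objective, as in Hazan and Kale (2014), but chooses the centres at random. Call a set *$\rho$-separated* if its pairwise Euclidean distances exceed $\rho$.

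**Definition 8 (Runs and their cost).** Fix integers $H,M\ge1$ and $j>M$, and put $\rho_l=2^{-lH}$. The *run* $(H,j,M)$ occupies the epochs $(j-M)H\le k<jH$. These are divided into stages $l=0,\dots,M-1$ of $H$ epochs each.

Stage $l$ uses radius $\rho_l$ and centre $z_l$, with $z_0\in\Theta$ arbitrary. If $k$ is the first epoch of stage $l$, then $z_{l+1}$ is drawn uniformly from a maximal $\rho_{l+1}$-separated subset of $P_k'$. The run *succeeds* if some $y\in K(2^{-(j+M)H})$ satisfies $\|z_l-y\|_2\le\rho_l$ for all $0\le l\le M$.

Let $\lambda_i(K)$ be the largest radius of an $i$-dimensional Euclidean ball contained in $K$. For integers $u\ge0$, set
$$E_l(u)=\sum_{i=1}^d\log_2\frac{\big(\lambda_i(K(2^{-uH}))\vee\rho_{l+1}\big)\wedge\rho_l}{\rho_{l+1}} .$$
The *cost* of the run is
$$\Gamma=\sum_{l=0}^{M-1}\big(E_l(j-M+2l-1)-E_l(j+M)\big).$$

The quantity $E_l(u)$ counts the bits needed to refine a point of $K(2^{-uH})$ from precision $\rho_l$ to precision $\rho_{l+1}$. It lies in $[0,dH]$ and is nonincreasing in $u$. The cost counts the bits that the run has to guess correctly.

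**Proposition 9 (Success probability).** *Suppose $3AjH+1\le2^H$. Conditionally on the history before it, the run $(H,j,M)$ succeeds with probability at least $C_1^{-M}2^{-\Gamma}$, where $C_1\ge1$ depends only on $d$.*

The next proposition says that no convex function makes all runs expensive. It is the source of the exact constant.

**Proposition 10 (Cheap runs).** *For every $\gamma\in(0,1)$ and integer $M_0\ge2$ there is an integer $M_1>M_0$ with the following property. Put*
$$J=\frac{dH}{4\gamma\log_2H},\qquad \mathcal J=\{j\in\mathbb N\colon M_0^2J\le j<M_1^2J\},\qquad M_j=\big\lfloor\sqrt{j/J}\big\rfloor,$$
*and let $\Gamma_j$ be the cost of $(H,j,M_j)$. Then $\sum_{j\in\mathcal J}2^{-\Gamma_j}\to\infty$ as $H\to\infty$, uniformly over $\mu\in\mathcal M$.*

We deduce Theorem 4(a) before proving the two propositions.

### 3.1 Proof of Theorem 4(a), pathwise upper bound

A *phase* with parameters $(\gamma,M_0,M_1,H)$ draws a residue modulo $M_1$ uniformly at random. It then performs the runs $(H,j,M_j)$ for the $j\in\mathcal J$ in that residue class. These runs do not overlap, since $M_j<M_1$.

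For $i=2,3,\dots$ in turn, take $\gamma=1-1/i$, $M_0=i$, and $M_1$ from Proposition 10, and schedule $M_1$ phases with these values. For each phase, choose $H$ so large that:

- the phase begins after the previous one ends;
- $j>M_j$, $jH\le H^2$ and $3AjH+1\le2^H$ for all $j\in\mathcal J$;
- $\sum_{j\in\mathcal J}2^{-\Gamma_j}\ge M_1C_1^{M_1}$ for all $\mu\in\mathcal M$.

This schedule does not depend on $\mu$. Outside runs, use radius $1$ and any centre in $\Theta$.

Fix $\mu$. In each phase, some residue class has $\sum_jC_1^{-M_j}2^{-\Gamma_j}\ge1$. By Proposition 9, the phase contains a successful run with conditional probability at least $(1-e^{-1})/M_1$. These probabilities have infinite sum over the phases. By the conditional Borel–Cantelli lemma, infinitely many runs succeed almost surely.

Consider a successful run $(H,j,M)$, and put $k=jH$. For an epoch $i$ in stage $l$,
$$4^i\min_{\Theta_i}\Delta\le4^{jH}2^{-(j+M)H}=2^{(j-M)H},\qquad 2^iD_i\le2\cdot2^{(j-M+1)H}.$$
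For an epoch $i$ before the run, $2^i\le2^{(j-M)H}$. Proposition 7 therefore gives
$$R_{4^k}\le Z+Ck^2\,2^{k-(M-1)H},$$
where $Z=16+12\sum_i4^i\mathbf 1\{\mathcal G_i^c\}$ is almost surely finite.

Since $(M+1)^2>j/J$ and $k\le H^2$,
$$(M-1)H\ge\frac{M-1}{M+1}\sqrt{\frac{kH}J}\ge\Big(1-\frac2{M_0}\Big)\sqrt{\frac{2\gamma k\log_2k}d}.$$
At $n=4^k$ we have $2^k=\sqrt n$ and $(\log2)\sqrt{2k\log_2k/d}\sim\Psi_n$. Along the successful runs, $\gamma\to1$ and $M_0\to\infty$. This proves the claim. ∎

### 3.2 Proofs of Propositions 9 and 10

**Lemma 11 (Packing).** *Let $K=K(2^{-uH})$.*

*(i) For every $z$, a $(\rho_{l+1}/2)$-separated subset of $K\cap(z+\rho_lB)$ has at most $C2^{E_l(u)}$ points.*

*(ii) $K$ has a $2\rho_M$-separated subset with at least $C^{-1}2^{\sum_{l<M}E_l(u)}$ points.*

*Proof.* By John's theorem, $K$ contains an ellipsoid whose dilation by $d$ about its centre contains $K$. The numbers $\lambda_i$ are monotone under inclusion, and for an ellipsoid they are the semi-axes. Hence $K$ lies between two parallel boxes whose sides are within factors $C$ of $\lambda_i=\lambda_i(K)$.

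The largest $\rho$-separated subset of a box with sides $a_i$ has size within a factor $C$ of $\prod_i(1\vee(a_i/\rho))$. For (i), the intersection lies in a box with sides at most $C(\lambda_i\wedge\rho_l)$. For (ii), use the inner box and the identity
$$\sum_{l<M}E_l(u)=\sum_i\log_2\big(1\vee(\lambda_i/\rho_M)\big),$$
which holds because $\lambda_i\le1=\rho_0$. ∎

*Proof of Proposition 9.* Fix $y\in K(2^{-(j+M)H})$. Let $\Omega_y$ be the event that $\|z_l-y\|_2\le\rho_l$ for all $0\le l\le M$. The inequality always holds at $l=0$.

Suppose it holds at some $l<M$, and let $k=(j-M+l)H$. Then $y\in\Theta_k$, and
$$\Delta(y)\le2^{-(j-M+2l)H}=\tfrac12D_k2^{-k}.$$
With conditional probability at least $1/2$, the application of Lemma 2 to $\Theta_k$ succeeds. In that case $y\in P'_k$. Also, since $3Ak+1\le2^H$,
$$c(P_k')+\tfrac12\big(P_k'-c(P_k')\big)\subseteq K\big(2^{-(j-M+2l-1)H}\big)\cap(z_l+\rho_lB).$$
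By Lemma 11(i), the set from which $z_{l+1}$ is drawn has at most $C2^{E_l(j-M+2l-1)}$ points. By maximality, one of them is within $\rho_{l+1}$ of $y$. Multiplying over the stages, $\Omega_y$ has conditional probability at least
$$(2C)^{-M}\,2^{-\sum_{l<M}E_l(j-M+2l-1)} .$$

Now let $y$ range over the $2\rho_M$-separated set of Lemma 11(ii), with $u=j+M$. The events $\Omega_y$ are disjoint, because $z_M$ is within $\rho_M$ of at most one such $y$. Summing their probabilities gives the result. ∎

*Proof of Proposition 10.* Let $\delta_l(u)=E_l(u)-E_l(u+1)\ge0$. Then $\sum_u\delta_l(u)\le dH$ for each $l$, and
$$\Gamma_j=\sum_{l<M_j}\ \sum_{u=j-M_j+2l-1}^{j+M_j-1}\delta_l(u).$$
We average $\Gamma_j$ with weights $1/j$. Take $H$ large enough that $J>2$.

Fix $(l,u)$, and let $\mathcal I$ be the set of $j\in\mathcal J$ for which $\delta_l(u)$ appears in $\Gamma_j$. Suppose $\mathcal I$ is nonempty, and let $M=\max_{j\in\mathcal I}M_j$. Every $j\in\mathcal I$ satisfies
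$$u-M+1\le j\le u+M-2l+1 .$$
Thus $|\mathcal I|\le2M-2l+1$. Some element of $\mathcal I$ is at least $M^2J$, so every element is at least $M^2J-2M\ge M^2(J-2)$. Consequently,
$$(J-2)\sum_{j\in\mathcal I}\frac1j\le\frac{2M-2l+1}{M^2}\le\begin{cases}2,&l=0,\\ 1/(2l-1),&l\ge1.\end{cases}$$
The first case uses $M\ge2$, and the second uses $(2l-1)(2M-2l+1)\le M^2$. Summing over $u$ and $l<M_1$,
$$\sum_{j\in\mathcal J}\frac{\Gamma_j}j\le\frac{dH}{J-2}\Big(3+\frac12\log(2M_1)\Big).$$

As $H\to\infty$, we have $dH/(J-2)\sim4\gamma\log_2H$ and $\sum_{j\in\mathcal J}1/j\to2\log(M_1/M_0)$. The weighted mean of $\Gamma_j$ is therefore at most
$$(1+o(1))\,\gamma\,\frac{6+\log(2M_1)}{\log(M_1/M_0)}\,\log_2H .$$
Fix $\gamma'\in(\gamma,1)$, and choose $M_1$ so that this is at most $\gamma'\log_2H$ for large $H$. By Jensen's inequality,
$$\sum_{j\in\mathcal J}2^{-\Gamma_j}\ge J\sum_{j\in\mathcal J}\frac{2^{-\Gamma_j}}j\ge JH^{-\gamma'}\sum_{j\in\mathcal J}\frac1j\longrightarrow\infty .$$
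None of these estimates depends on $\mu$. ∎

### 3.3 Proof of Theorem 4(b), expected regret

Occasional lucky guesses do not reduce the expected regret, so this rule uses a central point. Let $N$ be a power of two and $s=\lfloor\frac14\sqrt{N/d}\rfloor$. In epochs $N\le i<2N$, take
$$\rho=2^{-s},\qquad z=c(P_i+\rho B).$$
Since $z$ is interior to $P_i+\rho B$, we have $\operatorname{dist}(z,\Theta)<\rho$. Taking centroids of enlarged bodies, and tracking their volumes, is a device from low-regret cutting-plane methods (Gollapudi et al., 2021).

Let $\Phi(\varepsilon)=\operatorname{vol}(K(\varepsilon)+\rho B)$. Call $k\in[N+s,2N)$ *quiet* if
$$\Phi(2^{-k-s})>\tfrac34\,\Phi(2^{-k+2s}).$$
The function $\Phi$ is monotone and lies between $\operatorname{vol}(\rho B)$ and $\operatorname{vol}(2B)$. By telescoping, each residue class modulo $3s$ contains at most $d(s+1)\log2/\log(4/3)$ indices that are not quiet. In total there are at most $7.3\,ds(s+1)\le(0.46+o(1))N$ of them. For large $N$, at least $N/2$ indices are therefore quiet.

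Let $k$ be quiet and $k-s\le i<k$, and suppose $\mathcal G_i$ holds. For large $N$, Lemma 2 gives
$$K(2^{-k-s})\subseteq P_i,\qquad c(P_i)+(1-\kappa)(P_i-c(P_i))\subseteq K(2^{-k+2s}).$$
Since $(1-\kappa)^d\ge0.9$, the convex set $K(2^{-k-s})+\rho B$ fills a fraction at least $0.675>1-1/e$ of $P_i+\rho B$.

Grünbaum's theorem (1960) states that a closed halfspace containing the centroid of a convex body contains at least $1/e$ of its volume. By separation, $z\in K(2^{-k-s})+\rho B$. Hence $\min_{\Theta_i}\Delta\le2^{-k-s}$.

Proposition 7 and the bound $\mathbb P(\mathcal G_i^c)\le C4^{-i}$ now give
$$\mathbb ER_{4^k}\le Ck+C\sum_{i<k-s}i2^i+C\sum_{k-s\le i<k}\big(4^i2^{-k-s}+i2^{i-s}\big)\le Ck2^{k-s}.$$
Finally, $N>k/2$, so at $n=4^k$,
$$s\log2\ge\tfrac18\sqrt{\log2}\,\sqrt{\log n/d}-\log2 .$$
As $\frac18\sqrt{\log2}>0.104$, the result follows. ∎

### 3.4 On the iterated logarithm for FTRL

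In Theorem 6 the loss does not depend on $u_1$, so fluctuations in the first coordinate of the gradient estimates might seem harmless. They matter because FTRL remembers the sum of all past estimates.

A large fluctuation in the first coordinate pins the iterate to the apex of the cone. There the kink of $(u_2)_+$ pushes the second coordinate of the sum up to order $n^{3/4}(\log\log n)^{1/4}$, and no drift pushes it back. Once the fluctuation subsides, this stored value holds the iterate away from the minimisers. Each of order $n$ further rounds then costs order $\sqrt{\log\log n/n}$.

We leave open the exact constant in the exponent for expected regret, which Theorems 4(b) and 5(b) place between $0.1$ and $2.1$.

## A Sublevel-set estimates

We prove Lemma 2 by shallow cuts, in the manner of the rounding procedure of Grötschel et al. (1988). Put $\tau=A_0D\log m/\sqrt m$, with $A_0\ge2$ to be chosen depending only on $d$. If $\tau\ge D$, return $\Theta'$, which then equals $K_{\Theta'}(\tau)$. Assume from now on that $\tau<D$.

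Suppose first that a *call* at $s\in\Theta'$ returns a vector $v$ satisfying
$$F(s)-F(y)\le\langle v,s-y\rangle+\tau\qquad\text{for all }y\in\Theta'.\tag{1}$$
Start from $P=\Theta'$. We maintain the inclusion $K_{\Theta'}(\tau)\subseteq P$.

**Test points.** Place the origin at $c(P)$. The classical inclusion $-P\subseteq dP$ for centred bodies gives $P\subseteq dQ$, where $Q=P\cap(-P)$. Let $S$ be a maximal subset of $(1-\kappa/2)P$ that is $(\kappa/2)$-separated in the norm with unit ball $Q$. Comparing volumes gives $|S|\le(1+4d/\kappa)^d$. By maximality,
$$(1-\kappa/2)P\subseteq\operatorname{conv}S+(\kappa/2)P .$$
Comparing support functions gives $(1-\kappa)P\subseteq\operatorname{conv}S$.

**Accept or cut.** Make a call at each $s\in S$ in turn, and let $\eta=\max_P\langle v,\cdot\rangle$. Note that $\min_P\langle v,\cdot\rangle\ge-d\eta$.

If $\eta\le8\tau/\kappa$, accept $s$. As $P$ contains a minimiser of $F$ over $\Theta'$, inequality (1) gives
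$$F(s)-\min_{\Theta'}F\le\big(8(d+1)/\kappa+1\big)\tau .$$
If all of $S$ is accepted, return $P$. By convexity, both conclusions of the lemma then hold with $A=(8(d+1)/\kappa+1)A_0$.

If $\eta>8\tau/\kappa$, replace $P$ by
$$P\cap\{y\colon\langle v,y\rangle\le(1-\kappa/4)\eta\}$$
and start again with new test points. The cut keeps every $y\in K_{\Theta'}(\tau)$, since (1) gives
$$\langle v,y\rangle\le\langle v,s\rangle+2\tau\le(1-\kappa/2)\eta+\kappa\eta/4 .$$
The removed part contains $y_0+\theta(P-y_0)$, where $y_0$ maximises $\langle v,\cdot\rangle$ on $P$ and $\theta=\kappa/(5(d+1))$. So the volume is multiplied by at most $1-\theta^d$.

By the Lipschitz property, $K_{\Theta'}(\tau)$ contains a copy of $\Theta'$ scaled by $m^{-1/2}$ about a minimiser. There are therefore at most $d\theta^{-d}\log m$ cuts, and at most $A_1\log m$ calls, with $A_1$ depending only on $d$.

**Implementing the calls.** Give each call $m'=\lfloor m/(A_1\log m)\rfloor$ rounds, and return the current $P$ if more than $A_1\log m$ calls are requested. Since $\tau<D$, taking $A_0$ large ensures $m'\ge m/(2A_1\log m)$.

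Let $v$ be the average over these rounds of
$$\frac d{2h}\big(f_t(s+h\zeta_t)-f_t(s-h\zeta_t)\big)\zeta_t,\qquad h=\tau/2,$$
with $\zeta_t$ independent and uniform on the Euclidean unit sphere. Each term has norm at most $d$ and mean $\nabla F_h(s)$, where $F_h(x)$ is the average of $F$ over $x+hB$ (Flaxman et al., 2005). The function $F_h$ is convex, and $F\le F_h\le F+h$. Thus (1) holds whenever $\|v-\nabla F_h(s)\|_2\le\tau/(2D)$.

By Hoeffding's inequality in each coordinate, the error exceeds $\tau/(4D)$ with conditional probability at most
$$2d\exp\Big(-\frac{m'\tau^2}{32d^3D^2}\Big)\le2d\,m^{-A_0^2/(64A_1d^3)} .$$
For large $A_0$, the union bound over all calls is at most $1/m$. The remaining slack lets us round $v$ to a rational vector. Only countably many bodies can then occur, so all choices in the algorithm are measurable. ∎

## B Proof of the lower bounds

After translating and scaling space, assume $[0,1]^d\subseteq\Theta$. Since $\|\cdot\|_1\le d\|\cdot\|_q$, it suffices to construct losses that are $2$-Lipschitz in $\|\cdot\|_1$ and then multiply them by a constant.

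### B.1 Nested instances

Fix nondecreasing integers $b_j\ge2$, and positive integers $n_j$ with $n_{j+1}\ge4n_j$, for $j\ge0$. Put
$$\beta_j=\frac1{26\,b_j\sqrt{n_j}},\qquad i(j)=1+(j\bmod d).$$
Then $\sum_{j'\ge j}\beta_{j'}\le2\beta_j\le1$.

An instance is indexed by digits $\sigma_j\in\{1,\dots,b_j\}$. Set $I_j=[0,1]$ for $-d\le j<0$. For $j\ge0$, divide $I_{j-d}$ into $2b_j-1$ closed intervals of equal length. The odd-numbered ones are the *candidates* at level $j$, and $I_j$ is candidate number $\sigma_j$. Its length
$$w_j=\frac{w_{j-d}}{2b_j-1}$$
does not depend on $\sigma$, and distinct candidates are at least $w_j$ apart.

Let $U_0,\dots,U_d$ be independent with density $\frac{15}{16}(1-u^2)_+^2$, and define
$$f^\sigma(x)=F_\sigma(x)+U_0+\sum_{i=1}^dU_ix_i,\qquad F_\sigma(x)=\sum_{j\ge0}\beta_j\operatorname{dist}(x_{i(j)},I_j).$$
Each realisation is convex and $2$-Lipschitz in $\|\cdot\|_1$. The mean is $F_\sigma$, and $\min_\Theta F_\sigma=0$ because the intervals in each coordinate are nested. Write $\mathbb P_\sigma$ for the law of the interaction with a fixed algorithm.

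We use two facts from Appendix C of Janz et al. (2025) about the squared Hellinger distance $\mathsf H^2(P,Q)=\frac12\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$.

- The laws of $U=(U_0,\dots,U_d)$ and $U+v$ satisfy $\mathsf H^2\le\frac54\|v\|_2^2$.
- If two feedback laws satisfy $\mathsf H^2\le\eta$ after every history, then the laws of the first $n$ rounds satisfy $\mathsf H^2\le n\eta$.

**Lemma 12 (Indistinguishability).** *If $\sigma$ and $\sigma'$ agree at all levels below $j$, then the laws of the first $n_j$ rounds are within total variation distance $1/(2b_j)$.*

*Proof.* For intervals $I,I'\subseteq[0,1]$, let $\psi=\operatorname{dist}(\cdot,I)-\operatorname{dist}(\cdot,I')$. This function is $2$-Lipschitz, is bounded by $1$ in absolute value, and is constant on each of $(-\infty,0]$ and $[1,\infty)$.

At any two points $s\le s'$, it agrees with an affine function whose slope is at most $2$ and whose intercept is at most $3$ in absolute value. If $s=s'$, or if $[s,s']$ misses $[0,1]$, take a constant. Otherwise take the chord, which is bounded by $1$ at some point of $[0,1]$.

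Apply this to each level $j'\ge j$. For any pair of queries, we obtain $v\in\mathbb R^{d+1}$ with
$$\|v\|_2\le4\sum_{j'\ge j}\beta_{j'}\le8\beta_j$$
such that $F_\sigma(x)-F_{\sigma'}(x)=v_0+\sum_iv_ix_i$ at both queries. The feedback under $\sigma$ with noise $U$ thus equals the feedback under $\sigma'$ with noise $U+v$.

By data processing, each round has $\mathsf H^2\le80\beta_j^2$. Since $\mathrm{TV}^2\le2\mathsf H^2$, the total variation distance is at most $\sqrt{160n_j}\,\beta_j\le1/(2b_j)$. ∎

**Lemma 13 (One level).** *Fix $j$, the digits $\sigma_0,\dots,\sigma_{j-1}$, and $n\le n_j$. There are $\pi_1,\dots,\pi_{b_j}\ge0$ with sum at most $1$ such that every continuation $\sigma$ satisfies*
$$\mathbb P_\sigma\Big\{R_n<\frac{\beta_jw_jn}4\Big\}\le\pi_{\sigma_j}+\frac1{2b_j}.$$

*Proof.* Let $\mathcal E_b$ be the event that, in more than half of the first $n$ rounds, coordinate $i(j)$ of the decision is at distance less than $w_j/2$ from candidate $b$. These events are disjoint. Outside $\mathcal E_{\sigma_j}$, level $j$ alone contributes at least $\beta_jw_jn/4$ to the regret.

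Take $\pi_b=\mathbb P_{\sigma'}(\mathcal E_b)$, where $\sigma'=(\sigma_0,\dots,\sigma_{j-1},1,1,\dots)$, and apply Lemma 12. ∎

### B.2 Proof of Theorem 5(a), time-uniform lower bound

For a large constant $Q$, take
$$b_j=\big\lceil Q(j+2)\log^3(j+2)\big\rceil,\qquad n_{-1}=1,\qquad n_j=n_{j-1}w_j^{-4}.$$
Then
$$\log\frac1{w_j}\sim\frac{j\log j}d,\qquad \log n_j\sim\frac{2j^2\log j}d,\qquad \Psi_{n_{j-1}}\sim\Psi_{n_j}\sim2\log\frac1{w_j}.\tag{2}$$

Let $G_j=\lceil\log(j+2)\rceil$. The *checkpoints* of level $j$ are the integers
$$\big\lfloor n_{j-1}w_j^{-4g/G_j}\big\rfloor,\qquad g=0,\dots,G_j .$$
Draw the digits independently and uniformly. By Lemma 13, the inequality $R_m\ge\beta_jw_jm/4$ fails at a given checkpoint $m$ of level $j$ with probability at most $3/(2b_j)$. Choose $Q$ so that
$$\sum_{j\ge0}\frac{3(G_j+1)}{2b_j}\le\delta .$$
By averaging, there is a fixed $\sigma$ for which all these inequalities hold together with $\mathbb P_\sigma$-probability at least $1-\delta$. Work on this event.

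Let $n_{j-1}\le n\le n_j$. Level $j$ has a checkpoint $m\le n$ with $m\ge nw_j^{4/G_j}/2$. Since regret is nondecreasing,
$$\frac{R_n}{\sqrt n}\ge\frac{w_j^{1+4/G_j}}{208\,b_j}\sqrt{\frac n{n_j}} .$$
For $j\ge1$, the last checkpoint of level $j-1$ also gives
$$\frac{R_n}{\sqrt n}\ge\frac{w_{j-1}}{104\,b_{j-1}}\sqrt{\frac{n_{j-1}}n}.$$

Define $\ell_n/\sqrt n$ as the first bound when $n\le n_0$, and as the geometric mean of the two bounds when $n_{j-1}<n\le n_j$ with $j\ge1$. This sequence is positive and does not depend on the algorithm. By (2),
$$\frac{\ell_n}{\sqrt n}=w_j^{1+o(1)}\Big(\frac{n_{j-1}}{n_j}\Big)^{1/4}=w_j^{2+o(1)}=e^{-(1+o(1))\Psi_n}.\qquad\blacksquare$$

### B.3 Proof of Theorem 5(b), lower bound at each horizon

Take $b_j=2$, so that $w_j=3^{-\lfloor j/d\rfloor-1}$. Let $n_0=1$ and $n_{j+1}=n_jw_j^{-2}$. Choose the digits successively: at level $j$, apply Lemma 13 with $n=n_j$ and pick a digit with $\pi_{\sigma_j}\le1/2$.

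For the resulting instance and any $n_j\le n<n_{j+1}$, with probability at least $1/4$,
$$R_n\ge R_{n_j}\ge\frac{w_j\sqrt{n_j}}{208}\ge\frac{w_j^2\sqrt n}{208}.$$
Put $l=\lfloor j/d\rfloor$. Then $\log_9n\ge\sum_{j'<j}(\lfloor j'/d\rfloor+1)\ge dl^2/2$. Therefore
$$w_j^2=9^{-l-1}\ge\frac19\exp\Big(-\sqrt{2\log9}\,\sqrt{\log n/d}\Big),$$
and $\sqrt{2\log9}<2.1$. ∎

**Remark 14 (Gradient feedback).** Theorems 4 and 5 also hold if each round gives one query, anywhere in $\mathbb R^d$, to a bounded unbiased subgradient oracle. In Appendix A, average the oracle's answers. In step 3 of the algorithm, estimate $F(y')-F(y)$ by $\langle g,y'-y\rangle$, with $g$ queried at a uniform point of the segment $[y,y']$. In Lemma 12, the subgradients of the two instances differ by a vector of norm at most $4\beta_j$, which is again a shift of $U$.

## C Proof of the FTRL example

We use the following consequence of the functional law of the iterated logarithm for martingales (Strassen, 1967; Hall and Heyde, 1980, Chapter 4).

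**Theorem 15.** *Let $(a_t)$ be a martingale with $a_0=0$, uniformly bounded increments, and predictable quadratic variation $Q_t\to\infty$. Let $\chi\colon[0,1]\to\mathbb R$ be absolutely continuous, with $\chi(0)=0$ and $\int_0^1(\chi')^2\le1$. Write $\phi(T)=\sqrt{2T\log\log T}$. Almost surely, there is a sequence $T\to\infty$ along which*
$$\max_{t\colon Q_t\le T}\Big|\frac{a_t}{\phi(T)}-\chi(Q_t/T)\Big|\to0 .$$

*Proof of Theorem 6.* The loss is convex and $2$-Lipschitz in every $\ell_q$ norm, and $\min_\Theta f=0$. Write $S_t=\sum_{s\le t}g_s=(a_t,b_t,c_t)$. Each coordinate of $g_t$ is bounded by $6$ in absolute value.

By the smoothing lemma of Janz et al., $\mathbb E_{t-1}g_t$ is the gradient at $x_t$ of the average of $f$ over an $\ell_r$ ball of radius $h_t$. Hence
$$\mathbb E_{t-1}g_t=(0,\theta_t,1),$$
where $\theta_t\in[0,1]$, and $\theta_t=1/2$ whenever $x_t=0$. By Azuma's inequality and the Borel–Cantelli lemma, almost surely,
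$$b_t=\sum_{s\le t}\theta_s+o(t^{2/3}),\qquad c_t=t+o(t^{2/3}).\tag{3}$$

The increment of the martingale $a_t$ has the form $3(\zeta_3+\psi_t(\zeta_2))\,n_r(\zeta)_1$, where $\zeta$ is the direction drawn in round $t$ and $\psi_t$ is a predictable function. Flipping the sign of $\zeta_3$ shows that its conditional variance is at least $9\,\mathbb E[\zeta_3^2\,n_r(\zeta)_1^2]>0$. That variance is also at most $36$.

Apply Theorem 15 with $\chi(u)=(\frac14-|u-\frac14|)_+$. Take $T$ large along the resulting sequence, write $\phi=\phi(T)$, and set
$$W_1=\{t\colon T/8\le Q_t\le3T/8\},\qquad W_2=\{t\colon T/2\le Q_t\le T\}.$$
Each window consists of $\asymp T$ consecutive integers, all of order $T$. Here and below, the constants in $\asymp$ and $\gtrsim$ depend only on $r$. We have $\phi/9\le a_t\le\phi$ on $W_1$, and $a_t=o(\phi)$ uniformly on $W_2$. On both windows, the regularisation term in the FTRL objective is $O(\sqrt T)$-Lipschitz, and $\sqrt T=o(\phi)$.

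**The first window raises $b_t$.** We claim that $b_t^2>a_tc_t$ for some $t\in W_1$. Suppose not. Then, for $t\in W_1$ and $u\in\Theta$,
$$|b_tu_2|\le\sqrt{a_tu_1\,c_tu_3}\le\tfrac12(a_tu_1+c_tu_3).$$
Since $\|u\|_2\le u_1+u_3$ on $\Theta$, it follows that
$$\langle S_t,u\rangle\ge\tfrac12(a_tu_1+c_tu_3)\ge\frac\phi{18}\|u\|_2 .$$
This dominates the regularisation term, so $x_{t+1}=0$ and $\theta_{t+1}=1/2$ for all $t\in W_1$. By (3), $b_t\gtrsim T$ at the end of $W_1$. That contradicts $b_t^2\le a_tc_t=o(T^2)$, and the claim follows.

Thus $|b_t|\gtrsim\sqrt{T\phi}\ge T^{3/4}$ somewhere in $W_1$. The sum in (3) is nonnegative and nondecreasing, so $b_t\gtrsim\sqrt{T\phi}$ throughout $W_2$.

**The second window incurs the regret.** Fix $t\in W_2$, and put $\beta=b_t/(2c_t)$. By (3), $\beta\in(0,1]$. Also $\beta b_t\gtrsim\phi$ and $\beta^2\gtrsim\phi/T$.

The point $(1,-\beta,\beta^2)$ lies in $\Theta$, and its inner product with $S_t$ is $a_t-\beta b_t/2$. Since $u=x_{t+1}$ minimises the FTRL objective,
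$$-|a_t|-b_t\sqrt{u_3}\le\langle S_t,u\rangle\le a_t-\beta b_t/2+O(\sqrt T).$$
Both $a_t$ and $\sqrt T$ are $o(\phi)$, so $\sqrt{u_3}\ge\beta/3$ for large $T$. Therefore
$$f(x_{t+1})\ge u_3\ge\beta^2/9\gtrsim\phi/T .$$
Summing over $W_2$ gives $R_n\gtrsim\phi(T)$ at $n=1+\max W_2\asymp T$. This happens along a sequence $T\to\infty$, which proves the theorem. ∎
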